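# A SHORT PROOF OF CONVERGENCE FOR LIPSCHITZ MESSAGE PASSING NETWORKS WITH BOUNDED DIFFERENCES ON RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cordonnier, Keriven, Tremblay and Vaiter bounded the distance between a message passing network on a dense weighted random graph and its continuous counterpart. We give a short, self-contained proof of their bound, for aggregations that are Lipschitz in the node features and have bounded differences. One convexity inequality reduces the whole network to one coordinate of one aggregation of independent samples. The argument also removes the depth from the logarithm in the bound.

## 1. MOTIVATIONS

A graph neural network on a large graph is often analysed through its limit on a random graph model, which calls for an estimate of the error made at finite size. Fix a compact set $\mathcal X\subset\mathbb R^d$, a probability measure $P$ on it, and a symmetric measurable kernel $W:\mathcal X^2\to[0,1]$. For $n\ge2$, let $G_n$ be the complete graph with independent vertices $X_1,\dots,X_n\sim P$ and weights $w_{ij}=W(X_i,X_j)$.

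The main result of Cordonnier et al. [1, Theorem 4.1] concerns an $L$-layer message passing graph neural network (MPGNN) of width $d_{\max}$ on $G_n$. With probability at least $1-\rho$, its largest deviation from its continuous counterpart satisfies

$$\mathrm{MAE}(f)\lesssim LD_n\sqrt{n\ln\frac{n2^Ld_{\max}}{\rho}}+a_n. \tag{1}$$

Here $D_n$ measures the influence of one neighbor, $a_n$ is a bias, and the hidden constants do not depend on $n$. The regularity assumptions are left unstated in [1], and the long version [2] describes them as being of Lipschitz type. We take this to mean condition (3) below. Remark 5.2 covers weaker conditions.

**Contribution.** The proof in [2] is an induction on the depth. It applies McDiarmid's inequality at each layer and shares the failure probability among the layers, which produces the factor $2^L$. We instead bound the normalized error, for every sample, by a convex combination of one-layer errors. Any convex increasing moment of the network error is then controlled by the same moment of a single scalar, and Markov's inequality is used once.

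This removes the induction on high-probability events and the sharing of the failure probability, and it replaces $2^L$ by $2$. No concentration theorem is imported: the scalar estimate is proved in one displayed line. The same reduction handles maximum aggregation, for Lipschitz data and under a lower bound on the mass of balls. That case has a separate proof in [2].

**Related work.** Earlier convergence results treat convolutional networks [3, 4] and normalized means [5]. Keriven and Viegas [6] recently revisited generic aggregation under bounded difference and stability assumptions, in order to bound the expected error at a node.

Our ingredients are classical. Splitting an error into a propagated part and a sampling part is standard in this literature [2, 3, 5]. Using convexity to handle an average of dependent variables goes back to Hoeffding [7, Section 5]. Lemma 5.2 is the exponential moment bound behind McDiarmid's inequality [8], with a weaker constant, and its proof uses a textbook symmetrization [9, Chapter 2]. What we add is the reduction in Proposition 5.1 and the shorter proof that results.

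## 2. MPGNN

All maps are assumed measurable, and $\|\cdot\|$ is the maximum norm. Starting from features $z_i^{(0)}\in\mathbb R^{d_0}$, an MPGNN with aggregations $F^{(1)},\dots,F^{(L)}$ computes

$$z_i^{(l)}=F^{(l)}\Big(z_i^{(l-1)},\{\!\{(z_j^{(l-1)},w_{ij})\}\!\}_{j\ne i}\Big)\in\mathbb R^{d_l}, \tag{2}$$

where double braces denote a multiset. We write $d_{\max}=\max_l d_l$.

An aggregation $F$ is **$K$-Lipschitz**, with $K>0$, if for any number $m$ of neighbors, any features and any weights,

$$\big\|F(z_0,\{\!\{(z_k,w_k)\}\!\}_{k=1}^m)-F(z'_0,\{\!\{(z'_k,w_k)\}\!\}_{k=1}^m)\big\|\le K\max_{0\le k\le m}\|z_k-z'_k\|. \tag{3}$$

The weights are the same in both terms, so no regularity in the weights is required. If $F$ has separate Lipschitz constants for the node and for its neighbors, take their sum for $K$.

**Examples.** For a $K$-Lipschitz map $\psi$, the following aggregations satisfy (3).

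1. Convolution: $\frac1m\sum_{k=1}^m w_k\psi(z_k)$.
2. Max convolution: $\max_{1\le k\le m} w_k\psi(z_k)$, taken coordinatewise.

## 3. CONTINUOUS MPGNN

A continuous MPGNN acts on functions on $\mathcal X$. From $f^{(0)}=f$, its operators $\mathcal F^{(l)}$ produce

$$f^{(l)}(x)=\mathcal F_P^{(l)}\big(f^{(l-1)}(x),(f^{(l-1)},W(x,\cdot))\big)\in\mathbb R^{d_l}.$$

**Examples.** The counterparts of 1 and 2 are as follows.

- a. Convolution: $f^{(l)}(x)=\int W(x,y)\,\psi^{(l)}(f^{(l-1)}(y))\,dP(y)$.
- b. Max convolution: $f^{(l)}(x)=\operatorname{ess\,sup}_{y\sim P}W(x,y)\,\psi^{(l)}(f^{(l-1)}(y))$.

## 4. CONVERGENCE ON DENSE RANDOM GRAPHS

Run (2) on $G_n$ with $z_i^{(0)}=f(X_i)$. The maximum absolute error is

$$\mathrm{MAE}(f)=\max_i\|z_i^{(L)}-f^{(L)}(X_i)\|.$$

The two networks are linked by applying a discrete aggregation to the continuous features:

$$g^{(l)}(x;y_1,\dots,y_m)=F^{(l)}\Big(f^{(l-1)}(x),\{\!\{(f^{(l-1)}(y_k),W(x,y_k))\}\!\}_{k=1}^m\Big).$$

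**Definition 4.1.** The following conditions are understood for every $l$ and $P$-almost every $x$.

- The network has **rate** $(a_m)$ if $\|\mathbb E\,g^{(l)}(x;Y_1,\dots,Y_m)-f^{(l)}(x)\|\le a_m$ for independent $Y_k\sim P$.
- It has **bounded differences** $D_n$ if changing one $y_k$ changes $g^{(l)}(x;y_1,\dots,y_{n-1})$ by at most $D_n$ in norm.

When each $\mathcal F^{(l)}$ is the continuous counterpart of $F^{(l)}$ in the sense of [1, Definition 4.1], the first condition holds with $a_m\to0$. From now on, set

$$A=1+K+\dots+K^{L-1}.$$

**Theorem 4.1.** *Suppose that the aggregations are $K$-Lipschitz and that the network has rate $(a_m)$ and bounded differences $D_n$. For every $\rho\in(0,1)$, with probability at least $1-\rho$,*

$$\mathrm{MAE}(f)\le A\left(D_n\sqrt{2n\ln\frac{2nd_{\max}}{\rho}}+a_{n-1}\right). \tag{4}$$

Since $A\le L\max(1,K)^{L-1}$ and $2\le2^L$, this gives (1), with the bias indexed by the number of neighbors of a node (see Remark 5.1). Taking $\rho=1/n$ recovers the corollary of [1].

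**Corollary 4.1.1.** *If, in addition, $a_n\to0$ and $D_n=o(1/\sqrt{n\ln n})$, then $\mathrm{MAE}(f)\to0$ in probability.*

For convolution with a bounded input, $a_n=0$ and $D_n=O(1/n)$, so the corollary applies. For a maximum, $D_n$ need not tend to zero, and we have the following bound instead.

**Theorem 4.2.** *Consider max convolution with $K$-Lipschitz maps $\psi^{(l)}$ and with Lipschitz $W$ and $f$. Suppose that, for some $\kappa>0$, closed balls satisfy $P(B(y,s))\ge\kappa s^d$ for all $y\in\mathcal X$ and $0<s\le\operatorname{diam}\mathcal X$. There is a constant $\Lambda$, independent of $n$ and $\rho\in(0,1)$, such that with probability at least $1-\rho$,*

$$\mathrm{MAE}(f)\le A\Lambda\left(\frac{2}{\kappa(n-1)}\ln\frac{2nd_{\max}}{\rho}\right)^{1/d}.$$

This is the rate of [1, Theorem 4.2]. The statement printed there assumes only that $P$ dominates a multiple of Lebesgue measure, whereas we, like [2], impose Lipschitz and volume conditions. Domination implies our ball condition when $\mathcal X$ is a convex body, for instance.

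## 5. PROOFS

### 5.1. Proof of the main theorem

Define the one-layer errors

$$\varepsilon_i^{(l)}=g^{(l)}\big(X_i;(X_j)_{j\ne i}\big)-f^{(l)}(X_i),$$

and write $\varepsilon^{(l)}_{i,c}$, $1\le c\le d_l$, for their coordinates.

**Proposition 5.1.** *Let the aggregations be $K$-Lipschitz, and let $\Phi:[0,\infty)\to(0,\infty)$ be convex and nondecreasing. If $\mathbb E\,\Phi(|\varepsilon_{i,c}^{(l)}|)\le M$ for all $l,i,c$, then for every $u\ge0$,*

$$\mathbb P\big(\mathrm{MAE}(f)>Au\big)\le \frac{nd_{\max}M}{\Phi(u)}.$$

*Proof.* Let $e_l=\max_i\|z_i^{(l)}-f^{(l)}(X_i)\|$ and $r_l=\max_i\|\varepsilon_i^{(l)}\|$. By (3), $z_i^{(l)}$ is within $Ke_{l-1}$ of $g^{(l)}(X_i;(X_j)_{j\ne i})$. Hence $e_l\le Ke_{l-1}+r_l$. Since $e_0=0$,

$$\frac{\mathrm{MAE}(f)}{A}\le\sum_{l=1}^Lp_lr_l,\qquad p_l=\frac{K^{L-l}}{A}.$$

The weights $p_l$ sum to one, so

$$\Phi\Big(\sum_lp_lr_l\Big)\le\sum_lp_l\Phi(r_l)\le\sum_lp_l\sum_{i,c}\Phi\big(|\varepsilon_{i,c}^{(l)}|\big).$$

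The right side has expectation at most $nd_{\max}M$. Markov's inequality concludes. ∎

**Lemma 5.2.** *Let $h=h(Y_1,\dots,Y_m)$ be a real function of independent $Y_k\sim P$ that changes by at most $D$ when one argument changes. Then $\mathbb Ee^{th}\le e^{t\mathbb Eh+mt^2D^2/2}$ for all $t\in\mathbb R$.*

*Proof.* The function $h$ is bounded, and the case $m=0$ is trivial. Let $h'$ be $h$ with $Y_m$ replaced by an independent copy $Y'_m$, and let $\bar h$ be the average of $h'$ over $Y'_m$. Then

$$\mathbb Ee^{th}=\mathbb E\big[e^{t\bar h}e^{t(h-\bar h)}\big]\le\mathbb E\big[e^{t\bar h}e^{t(h-h')}\big]=\mathbb E\big[e^{t\bar h}\cosh\big(t(h-h')\big)\big]\le e^{t^2D^2/2}\,\mathbb Ee^{t\bar h}. \tag{5}$$

The first inequality is Jensen's inequality in $Y'_m$. The next equality holds because exchanging $Y_m$ and $Y'_m$ fixes $\bar h$ and reverses the sign of $h-h'$. The last step uses $|h-h'|\le D$ and $\cosh s\le e^{s^2/2}$.

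The average $\bar h$ depends on $m-1$ variables, has the same mean as $h$, and again changes by at most $D$ when one argument changes. Induction on $m$ concludes. ∎

*Proof of Theorem 4.1.* We may assume $D_n>0$, since the case $D_n=0$ follows by letting $D_n\downarrow0$. For almost every fixed value of $X_i$, the scalar $\varepsilon=\varepsilon_{i,c}^{(l)}$ is a function of the other $n-1$ vertices, with differences at most $D_n$ and mean in $[-a_{n-1},a_{n-1}]$. Apply Lemma 5.2 and integrate over $X_i$. For $t>0$, this gives

$$\mathbb Ee^{t|\varepsilon|}\le\mathbb Ee^{t\varepsilon}+\mathbb Ee^{-t\varepsilon}\le2e^{ta_{n-1}+nt^2D_n^2/2}.$$

Given $s>0$, Proposition 5.1 with $\Phi(u)=e^{tu}$ and $t=s/(nD_n^2)$ yields

$$\mathbb P\big(\mathrm{MAE}(f)>A(s+a_{n-1})\big)\le2nd_{\max}\,e^{-s^2/(2nD_n^2)}.$$

The right side equals $\rho$ for $s=D_n\sqrt{2n\ln(2nd_{\max}/\rho)}$. ∎

### 5.2. Maximum aggregation

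*Proof of Theorem 4.2.* The ball condition gives $P$ full support, so the essential supremum of a continuous function is its maximum. Inductively, each coordinate of $f^{(l)}$ is a maximum of uniformly Lipschitz functions of $x$, and is therefore Lipschitz and bounded. Consequently the functions

$$y\mapsto W(x,y)\,\psi_c^{(l)}(f^{(l-1)}(y))$$

have a Lipschitz constant $\Lambda>0$ common to all $x,l,c$.

Fix $l$, $c$ and $X_i=x$. Let $y^*$ maximize this function, and put $R=\min_{j\ne i}\|X_j-y^*\|$. Then $|\varepsilon_{i,c}^{(l)}|\le\Lambda R$. Independence and the ball condition give $\mathbb P(R>s)\le e^{-\kappa(n-1)s^d}$ for all $s\ge0$, the probability being zero beyond $\operatorname{diam}\mathcal X$.

Thus $\kappa(n-1)R^d$ is stochastically dominated by a standard exponential variable $T$, for which $\mathbb Ee^{T/2}=2$. After integration over $X_i$, Proposition 5.1 applies with

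$$\Phi(u)=\exp\Big(\tfrac12\kappa(n-1)(u/\Lambda)^d\Big),\qquad M=2.$$

Solving $\Phi(u)=2nd_{\max}/\rho$ gives the bound. ∎

### 5.3. Variants

The proofs above do not use these remarks.

**Remark 5.1 (the index of the bias).** For power rates, $a_{n-1}$ and $a_n$ agree up to a constant. For arbitrary rates on a graph without loops, the index must be $n-1$. Indeed, an aggregation that returns a constant $b_m\to0$ on $m$ neighbors has $D_n=0$, $a_m=|b_m|$ and error $|b_{n-1}|$.

If each node also counts as its own neighbor, define $D_n$ with $n$ arguments. Replacing the neighbor $X_i$ by an independent sample moves $\varepsilon_i^{(l)}$ by at most $D_n$. So (4) holds with $a_n+D_n$ in place of $a_{n-1}$, which gives (1) exactly as printed.

**Remark 5.2 (weaker regularity).** Replace the right side of (3) by $\omega(\max_k\|z_k-z'_k\|)$, where $\omega$ is concave and nondecreasing with $\omega(0)=0$. This includes Hölder aggregations. Let $u$ be the expression in parentheses in (4), assumed positive, and set $b_1=u$ and $b_l=\omega(b_{l-1})+u$. Then $\mathrm{MAE}(f)\le b_L$ with probability at least $1-\rho$.

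To see this, note that $e_1-b_1=r_1-u$. For $l\ge2$, a supporting line of $\omega$ at $b_{l-1}$, of slope $K_l\ge0$, gives

$$e_l-b_l\le K_l(e_{l-1}-b_{l-1})+r_l-u.$$

Hence $e_L>b_L$ forces $\sum_lp_lr_l>u$ for the deterministic probability weights $p_l\propto\prod_{k>l}K_k$. Section 5.1 bounds the probability of this event by $\rho$ for any such weights.

**Remark 5.3 (layerwise constants).** Suppose that layer $l$ has its own constants $K_l$, $D_n^{(l)}>0$ and $a_{n-1}^{(l)}$. Put

$$A_l=\prod_{k>l}K_k,\qquad s_l=D_n^{(l)}\sqrt{\frac n2\ln\frac{2nd_l}{\rho}},\qquad u_l=s_l+a_{n-1}^{(l)}.$$

Then $\mathrm{MAE}(f)\le\sum_lA_lu_l$ with probability at least $1-\rho$.

For this refinement we use Hoeffding's lemma [7]: a centered variable $U$ confined to an interval of length $D$ satisfies $\mathbb Ee^{tU}\le e^{t^2D^2/8}$. Applied to $h-\bar h$ as a function of $Y_m$, it improves the factor in (5) to $e^{t^2D^2/8}$. Summing over nodes, coordinates and signs then gives $\mathbb Ee^{t_l(r_l-u_l)}\le\rho$ for $t_l=4s_l/(n(D_n^{(l)})^2)$. Choose $t>0$ with $\sum_ltA_l/t_l=1$. By convexity,

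$$\mathbb E\exp\Big(t\sum_lA_l(r_l-u_l)\Big)\le\rho.$$

Since $\mathrm{MAE}(f)\le\sum_lA_lr_l$, Markov's inequality proves the claim.
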